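\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{The order of the $1$-norm error bound on the hypercube is optimal for polynomial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effective Positivstellensatz bounds the error of sum-of-squares certificates of a given degree $r$. For a polynomial of degree $d$ on $[-1,1]^n$, de Klerk and Vera bounded the error of Schm\"udgen-type certificates by $\pi^2(nd/r)^2$ times the $1$-norm of the Chebyshev coefficients. For fixed $n$ and $d$, the rate was recently improved to $O(r^{-4})$.

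We show that no such improvement is possible for symmetric polynomial matrices, to which the argument of de Klerk and Vera also applies. For all $n\ge2$ and $r\ge d\ge2$, the worst-case error over matrices of all sizes is $\min\{1,(nd/r)^2\}$ times the $1$-norm, up to absolute constant factors. One $3\times3$ matrix of quadratic forms already attains the rate $r^{-2}$. To attain the factor $n^2$ we use matrices whose size grows with $n$.

The norm and the type of certificate can be improved. For $r\ge 8nd$ we prove an upper bound of the same order for Putinar-type certificates, with the sup-norm in place of the $1$-norm.

\medskip\noindent\textbf{Keywords:} Positivstellensatz, polynomial matrices, semidefinite programming, degree lower bounds
\end{abstract}

\section{Introduction}

Our starting point is a Positivstellensatz of Scherer and Hol \cite{SH}, which underlies the sum-of-squares approach to robust semidefinite programming (SDP). We state it for the hypercube $\K:=[-1,1]^n$ only. Throughout, $\Sym^N[\x]_d$ is the space of symmetric $N\times N$ matrices whose entries are real polynomials of degree at most $d$ in $\x=(x_1,\dots,x_n)$.

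\begin{theorem}[Scherer and Hol \cite{SH}]\label{thm:SH}
If $F\in\Sym^N[\x]_d$ is positive definite at every point of $\K$, then there are real polynomial matrices $A_0,\dots,A_n$, each with $N$ columns, such that
\begin{equation}\label{eq:putinar}
F=A_0^\top A_0+\sum_{i=1}^n(1-x_i^2)A_i^\top A_i .
\end{equation}
\end{theorem}

The truncated quadratic module $\Q_r$ consists of the sums \eqref{eq:putinar} in which every term has degree at most $r$. It is contained in the truncated pre-ordering $\T_r$ generated by $1\pm x_1,\dots,1\pm x_n$, which consists of the finite sums of terms
\begin{equation}\label{eq:term}
\prod_{i\in J^+}(1+x_i)\prod_{i\in J^-}(1-x_i)\;A^\top A,\qquad |J^+|+|J^-|+2\deg A\le r,
\end{equation}
with $J^+,J^-\subseteq[n]:=\{1,\dots,n\}$. The size $N$ will be clear from the context.

Let $F_{\min}$ and $F_{\max}$ be the smallest and the largest eigenvalue that $F$ attains on $\K$. The two cones give SDP lower bounds of the Putinar and of the Schm\"udgen type:
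\[
\check F_{(r)}:=\sup\{\lambda: F-\lambda I\in\Q_r\}\;\le\;\hat F_{(r)}:=\sup\{\lambda: F-\lambda I\in\T_r\}\;\le\;F_{\min}.
\]
If $F=\sum_\alpha F_\alpha T_\alpha$ is the expansion of $F$ in the Chebyshev basis, we put
\[
\|F\|_{1,T}:=\sum_\alpha\|F_\alpha\|,
\]
where $\|\cdot\|$ is the spectral norm. In the scalar case $N=1$ we write $f$ for $F$. Laurent and Slot \cite{LS} proved that the error is then $O(r^{-2})$, and de Klerk and Vera gave their bound the following form.

\begin{theorem}[de Klerk and Vera \cite{dKV}]\label{thm:dKV}
For a scalar polynomial $f$ of degree at most $d$ and an integer $k\ge\pi d$,
\[
f_{\min}-\hat f_{(kn)}\le\frac{\pi^2d^2}{(k+2)^2}\,\|f\|_{1,T}.
\]
\end{theorem}

They asked whether their approach extends to quadratic modules. Gribling, de Klerk and Vera \cite{GKV1,GKV2} carried this out, and obtained the error bound $O(n^3d^2r^{-2}\log^3r)\|f\|_{1,T}$ for large $r$. The optimal exponent of $r$ for scalar polynomials was subsequently announced, with proofs checked in Lean. Zhao and Gan \cite{ZG} found the same exponent on the torus.

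\begin{theorem}[Taveira Blomenhofer et al.\ {\cite[Theorems 2.10 and 2.17]{B+}}]\label{thm:four}
For a scalar polynomial $f$ of degree at most $d$, and $r$ sufficiently large in terms of $n$ and $d$,
\[
f_{\min}-\check f_{(r)}\le\frac{C_{n,d}}{r^4}\,(f_{\max}-f_{\min}),
\]
where $C_{n,d}$ depends only on $n$ and $d$. For $n=d=4$ the exponent $4$ is best possible, even for the pre-ordering.
\end{theorem}

\subsection*{Contributions}

Theorem \ref{thm:four} suggests that Theorem \ref{thm:dKV} is far from optimal. However, the proof of Theorem \ref{thm:dKV} works for matrices of any size (Proposition \ref{prop:upper}), and in that generality we show that only its constant can be improved. Let
\[
E(n,d,r):=\sup\big\{F_{\min}-\hat F_{(r)}\;:\;N\in\N,\ F\in\Sym^N[\x]_d,\ \|F\|_{1,T}\le1\big\}.
\]
Our main result (Theorem \ref{thm:lower}) is the first inequality in
\begin{equation}\label{eq:main}
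c\,\min\Big\{1,\frac{n^2d^2}{r^2}\Big\}\;\le\;E(n,d,r)\;\le\;\min\Big\{1,\frac{\pi^2n^2d^2}{r^2}\Big\}\qquad(n\ge2,\ r\ge d\ge2),
\end{equation}
where $c>0$ is an absolute constant. This lower bound concerns the hierarchy itself, whatever method is used to analyse it. It fails for $n=1$ and for $d=1$.

For $n\ge3$, one matrix $F$ attains the lower bound at all levels $r$ simultaneously. For a bounded number of variables our examples have size $3$, so Theorem \ref{thm:four} does not extend to $3\times3$ matrices. In general they have size at most $2^n$, and size $O(n)$ suffices if the error is measured against $F_{\max}-F_{\min}$. For comparison, the lower bounds for the hypercube and the torus in \cite{B+,ZG} are of order at most $r^{-4}$, and concern a fixed dimension and degree.

We then show (Theorem \ref{thm:putinar}) that neither the $1$-norm nor the pre-ordering is needed to reach the order in \eqref{eq:main}. For every $N$ and every $F\in\Sym^N[\x]_d$,
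\begin{equation}\label{eq:second}
F_{\min}-\check F_{(r)}\le\frac{900\,n^2d^2}{r^2}\,(F_{\max}-F_{\min})\qquad(r\ge8nd).
\end{equation}
For $n,d\ge2$ and unrestricted $N$, this effective form of Theorem \ref{thm:SH} is optimal up to the constant. For $N=1$ it removes a factor $n\log^3r$ from the bound of \cite{GKV2}, although Theorem \ref{thm:four} is stronger when $r\to\infty$.

Several ingredients have precedents. Fang and Fawzi \cite{FF} and Bach and Rudi \cite{BR} observed, on the sphere and the torus respectively, that kernel arguments pass to matrices. Degree lower bounds were derived from local obstructions by Stengle \cite{St} and by Baldi and Slot \cite{BS}. The argument closest to our key lemma is that of Zhao and Gan \cite[Theorem 10.10]{ZG}, who apply derivative estimates to a trigonometric factorization of a fixed quartic. Here the obstruction must survive a number of Taylor terms proportional to $n$. We build it from the parity systems of Grigoriev \cite{Gr} and Schoenebeck \cite{Sc}, which Harrow, Natarajan and Wu \cite{HNW} used against SDP tests for separability. Our matrices are indexed by subsets, like the Kikuchi matrices of \cite{WEM}. Finally, the proof of \eqref{eq:second} sharpens a crude bound by composing with a Chebyshev polynomial, a device used by Barvinok \cite{Ba}; see also \cite[\S6]{ZG}.

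\subsection*{Outline}

Section \ref{sec:prelim} collects facts on norms, Chebyshev polynomials and exponential sums. Section \ref{sec:upper} contains the upper bound in \eqref{eq:main}. In Section \ref{sec:key} we prove the key lemma, which turns a quadratic matrix that is far from sums of squares into a lower bound at every level. Such matrices are constructed in Section \ref{sec:lower}, first in few variables (\S\ref{sec:few}) and then in many (\S\ref{sec:many}). Section \ref{sec:putinar} proves \eqref{eq:second}, and Section \ref{sec:conclusion} lists some open questions.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Norms of polynomial matrices}

We write $\|F\|_1$ for the sum of the spectral norms of the coefficients of $F$ in the monomial basis, and $\|F\|_\infty:=\max_{\x\in\K}\|F(\x)\|$. Then
\[
F_{\max}-F_{\min}\le2\|F\|_\infty\le2\|F\|_{1,T}.
\]
If $\deg G\le2$, then
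\begin{equation}\label{eq:growth}
\|G(\y)\|\le\|G\|_1\max\{1,\|\y\|_\infty^2\}\qquad(\y\in\R^n).
\end{equation}
If a scalar polynomial $p$ lies in $\T_r$ and $A\succeq0$ is a constant matrix, then $pA\in\T_r$. The same holds for $\Q_r$.

\subsection{Chebyshev polynomials}

Let $T_k(\cos\theta)=\cos k\theta$ and $U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$ for $k\in\N_0$, so that $U_{-1}=0$. For $\alpha\in\N_0^n$ let $T_\alpha(\x)=\prod_iT_{\alpha_i}(x_i)$ and $|\alpha|=\sum_i\alpha_i$. For $j,h\ge1$ and $k\ge0$ we have
\begin{align}
U_{j-1}(T_h)&=\sum_{l=0}^{j-1}T_{|j-1-2l|h},\label{eq:U}\\
T_k&=U_{j-1}(T_h)\,T_{|k-(j-1)h|}-U_{j-2}(T_h)\,T_{|k-jh|}.\label{eq:division}
\end{align}
To check these, substitute $\cos\theta$, multiply by $\sin h\theta$, and use $2\sin a\cos b=\sin(a+b)+\sin(a-b)$. Telescoping the identity $1-T_k^2=(1-x^2)U_{k-1}^2$, as in \cite{GKV1}, gives
\begin{equation}\label{eq:pell}
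1-T_\alpha^2=\sum_{i=1}^n(1-x_i^2)\,U_{\alpha_i-1}(x_i)^2\prod_{l<i}T_{\alpha_l}(x_l)^2\in\Q_{2|\alpha|}.
\end{equation}

\subsection{Exponential sums}

A function $R$ from $\R^n$ to real matrices has \emph{bandwidth at most $a$} if its entries are finite linear combinations of functions $e^{\mathrm i\langle\xi,\theta\rangle}$ with $\xi\in\R^n$ and $\sum_i|\xi_i|\le a$. In that case $s\mapsto R(s\y)$ has bandwidth at most $a$ whenever $\|\y\|_\infty\le1$.

\begin{lemma}\label{lem:factor}
If $F\in\T_r$, then $F(\cos\theta_1,\dots,\cos\theta_n)=R(\theta)^\top R(\theta)$ for some $R$ of bandwidth at most $r/2$.
\end{lemma}
\begin{proof}
At $x_i=\cos\theta_i$, the term \eqref{eq:term} equals $B^\top B$ with
\[
B=\prod_{i\in J^+}\sqrt2\cos\frac{\theta_i}2\ \prod_{i\in J^-}\sqrt2\sin\frac{\theta_i}2\ A(\cos\theta_1,\dots,\cos\theta_n).
\]
The bandwidth of $B$ is at most $(|J^+|+|J^-|)/2+\deg A\le r/2$. Stack these matrices to obtain $R$.
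\end{proof}

\begin{theorem}[Bernstein; see {\cite[Chapter 11]{Boas}}]\label{thm:bernstein}
If $\psi$ is an entire function of exponential type at most $a$ that is bounded on $\R$, then $\sup_\R|\psi^{(k)}|\le a^k\sup_\R|\psi|$ for all $k\in\N$.
\end{theorem}

The same inequality holds for matrix-valued $\psi$ in the spectral norm, as one sees by applying it to $v^\top\psi\,w$ for unit vectors $v,w$.

\section{The $1$-norm bound for polynomial matrices}\label{sec:upper}

We use two scalar facts from \cite[\S3 and \S6]{dKV}. Here $\mu$ is the product Chebyshev probability measure on $\K$.
\begin{enumerate}
\item[(a)] $1\pm T_\alpha\in\T_{|\alpha|}$ for every $\alpha$.
\item[(b)] Let $k+2>\pi d$, and let $K(\x,\y)$ be the product of $n$ Jackson kernels of degree $k$. Then $K(\cdot,\y)\in\T_{kn}$ for every $\y\in\K$. For $|\alpha|\le d$ one has $\int K(\x,\y)T_\alpha(\y)\,d\mu(\y)=\lambda_\alpha T_\alpha(\x)$, where $\lambda_0=1$ and $|1-\lambda_\alpha|\le\pi^2d^2/(k+2)^2$.
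\end{enumerate}
The next proof is that of \cite{dKV}, with matrix coefficients.

\begin{proposition}\label{prop:upper}
For $F\in\Sym^N[\x]_d$ and $r\ge d\ge 1$,
\[
F_{\min}-\hat F_{(r)}\le\min\Big\{1,\frac{\pi^2n^2d^2}{r^2}\Big\}\|F\|_{1,T}.
\]
\end{proposition}
\begin{proof}
For a constant symmetric matrix $A$, fact (a) gives
\[
\|A\|I-T_\alpha A=\tfrac12(1-T_\alpha)(\|A\|I+A)+\tfrac12(1+T_\alpha)(\|A\|I-A)\in\T_{|\alpha|}.
\]
Summing over $\alpha$, we find
\begin{equation}\label{eq:link}
\|H\|_{1,T}\,I-H\in\T_d\qquad(H\in\Sym^N[\x]_d).
\end{equation}
Since $F_0=\int F\,d\mu\succeq F_{\min}I$, the choice $H=F_0-F$ shows that the error is at most $\|F\|_{1,T}$.

Now let $r\ge\pi nd$ and $k=\lfloor r/n\rfloor$, so that $k+2>r/n\ge\pi d$. Put $\tilde F=\sum_\alpha\lambda_\alpha F_\alpha T_\alpha$. Then
\[
\tilde F(\x)-F_{\min}I=\int K(\x,\y)\big(F(\y)-F_{\min}I\big)\,d\mu(\y).
\]
The integrand lies in $\T_r$ for each $\y\in\K$, and a product Gauss rule evaluates the integral exactly with positive weights. Hence $\tilde F-F_{\min}I\in\T_r$. Add \eqref{eq:link} for $H=\tilde F-F$, and note that $\|H\|_{1,T}\le(\pi nd/r)^2\|F\|_{1,T}$ by (b).
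\end{proof}

\noindent\textbf{Remark.} There are two cases in which the error vanishes. For $n=1$ this follows from the matrix Markov--Luk\'acs theorem \cite{DS}. For $d=1$ and $r\ge n$ it follows from the formula $F(\x)=\sum_{\z\in\{\pm1\}^n}F(\z)\prod_i\frac12(1+z_ix_i)$.

\section{A key lemma}\label{sec:key}

Our examples are obtained from quadratic matrices of the following kind.

\begin{definition}
Let $t\in\N$ and $0<\eps\le1$. A matrix $G\in\Sym^N[\y]_2$ in $n$ variables is \emph{$(t,\eps)$-hard} if:
\begin{enumerate}
\item[(H1)] $0\preceq G(\y)\preceq\max\{1,\|\y\|_\infty^2\}\,I$ for all $\y\in\R^n$;
\item[(H2)] for every real polynomial matrix $P$ with $N$ columns and degree at most $t$,
\[
\max_{\y\in\{-1,0,1\}^n}\big\|G(\y)+\eps I-P(\y)^\top P(\y)\big\|>\eps^t .
\]
\end{enumerate}
\end{definition}

The idea is to shrink $G$ to a scale of order $t/r$. At that scale, a certificate of degree $r$ is exponentially close to a sum of squares of degree $2t$. This will be checked on one line at a time, so that the number of variables never enters.

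\begin{lemma}\label{lem:taylor}
Let $\rho$ be a matrix function on $\R$ of bandwidth at most $a$, with $\|\rho(s)\|\le\sqrt2\max\{1,|s|\}$ for all $s$. Let $\rho_t$ be its Taylor polynomial of degree $t\ge1$ at $0$. Then
\[
\|\rho(1)-\rho_t(1)\|\le6(1+2a)\frac{a^t}{t!}.
\]
\end{lemma}
\begin{proof}
The function $\psi(s):=(\rho(s)-\rho(0))/s$ is entire, of exponential type at most $a$, and bounded on $\R$. Let $M=\sup_\R\|\psi\|$ and $s_0=1/(1+2a)$. For $|s|\ge s_0$ the hypothesis gives $\|\psi(s)\|\le2\sqrt2/s_0$. Every other real $s$ is within distance $s_0$ of $s_0$ or $-s_0$, and $\|\psi'\|\le aM$ by Theorem \ref{thm:bernstein}. Therefore
\[
M\le\frac{2\sqrt2}{s_0}+as_0M\le\frac{2\sqrt2}{s_0}+\frac M2,
\]
and so $M\le6(1+2a)$. The difference $\rho(1)-\rho_t(1)$ is the remainder at $1$ of the Taylor expansion of $\psi$ of degree $t-1$. Its norm is at most $\sup_\R\|\psi^{(t)}\|/t!\le a^tM/t!$.
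\end{proof}

\begin{lemma}[Key lemma]\label{lem:key}
Let $G$ be $(t,\eps)$-hard and let $h,r\in\N$. Put
\[
\omega=\min\Big\{1,\frac{\eps ht}{100\,r}\Big\},\qquad\delta=\sin\omega,\qquad F(\x)=\delta^2\,G\Big(\frac{T_h(x_1)}\delta,\dots,\frac{T_h(x_n)}\delta\Big).
\]
Then $\deg F\le2h$, $\|F\|_{1,T}\le\|G\|_1$, and $0\preceq F\preceq I$ on $\K$. Moreover,
\begin{equation}\label{eq:key}
\hat F_{(r)}\le-\frac{\eps^3}{2\cdot10^4}\min\Big\{1,\frac{h^2t^2}{r^2}\Big\}.
\end{equation}
If the entries of $G$ are quadratic forms, then $F$ does not depend on $r$.
\end{lemma}
\begin{proof}
A product of at most two of the polynomials $T_h(x_i)$ has Chebyshev $1$-norm one, because $T_h^2=(1+T_{2h})/2$. As $\delta\le1$, this gives $\|F\|_{1,T}\le\|G\|_1$. The bounds $0\preceq F\preceq I$ follow from (H1), and the claims on the degree and on quadratic forms are immediate.

Since $\delta^2\ge\omega^2/2$, it suffices for \eqref{eq:key} to show that $F+\eps\delta^2I\notin\T_r$. Suppose otherwise. In Lemma \ref{lem:factor} substitute $\theta_i=(\pi/2-\omega y_i)/h$, so that $T_h(\cos\theta_i)=\sin\omega y_i$, and divide by $\delta^2$. We obtain
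\begin{equation}\label{eq:R}
G\Big(\frac{\sin\omega y_1}{\sin\omega},\dots,\frac{\sin\omega y_n}{\sin\omega}\Big)+\eps I=R(\y)^\top R(\y)\qquad(\y\in\R^n),
\end{equation}
where $R$ has bandwidth at most $\omega r/(2h)\le a:=\eps t/200$. Let $P$ be the Taylor polynomial of $R$ at $0$ of total degree $t$.

Fix $\y\in\{-1,0,1\}^n$ and put $\rho(s)=R(s\y)$. Then $\rho_t(s)=P(s\y)$, and \eqref{eq:R} becomes
\[
\rho(s)^\top\rho(s)=G\Big(\frac{\sin\omega s}{\sin\omega}\,\y\Big)+\eps I.
\]
We have $|\sin\omega s|\le\max\{1,|s|\}\sin\omega$. This is clear for $|s|\le1$. For $|s|\ge1$ it holds because $|\sin\phi|/\phi$ decreases on $(0,\pi]$ and is below $1/\pi<\sin1$ for $\phi>\pi$. By (H1), the function $\rho$ therefore satisfies the hypothesis of Lemma \ref{lem:taylor}. Using $1+2a\le2^t$ and $t!\ge(t/e)^t$, we get
\[
\Delta:=\|R(\y)-P(\y)\|\le6\Big(\frac{e\,\eps}{100}\Big)^t\le\frac{\eps^t}4 .
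\]
Now $R(\y)^\top R(\y)=G(\y)+\eps I$ and $\|R(\y)\|\le\sqrt2$, so
\[
\|G(\y)+\eps I-P(\y)^\top P(\y)\|\le\Delta(2\sqrt2+\Delta)\le\eps^t .
\]
This holds for every $\y\in\{-1,0,1\}^n$, which contradicts (H2).
\end{proof}

\section{Lower bounds on $E(n,d,r)$}\label{sec:lower}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all $n\ge2$ and $r\ge d\ge2$ there is an $F\in\Sym^N[\x]_d$ with $0\preceq F\preceq I$ on $\K$ and
\[
\hat F_{(r)}\le-c\,\min\Big\{1,\frac{n^2d^2}{r^2}\Big\}.
\]
In addition, one may require either of the following:
\begin{enumerate}
\item[(i)] $\|F\|_{1,T}\le1$ and $N\le2^n$;
\item[(ii)] $N\le Cn$.
\end{enumerate}
In both cases, if $n\ge3$, then $F$ may be chosen independently of $r$.
\end{theorem}

By Lemma \ref{lem:key}, we need $(t,\eps)$-hard matrices for which $t/n$ and $\eps$ are bounded away from zero. We begin with bounded $n$, where $t=1$ is enough.

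\subsection{Few variables}\label{sec:few}

\begin{lemma}\label{lem:few}
Let $G\in\Sym^N[\y]_2$ be positive semidefinite on $\R^n$, with $\|G\|_1\le1$. If $G$ is not of the form $P^\top P$ with $\deg P\le1$, then $G$ is $(1,\eps)$-hard for some $\eps>0$.
\end{lemma}
\begin{proof}
Condition (H1) follows from \eqref{eq:growth}. The maximum of the spectral norm over $\{-1,0,1\}^n$ is a norm on polynomial matrices of degree at most $2$. The cone $\{P^\top P:\deg P\le1\}$ is closed. Indeed, $P^\top P$ depends only on the Gram matrix of the $(n+1)N$ columns of the coefficients of $P$, so we may assume that $P$ has $(n+1)N$ rows, and then a bound on $P^\top P$ confines $P$ to a compact set. Thus $G$ has positive distance from this cone, and (H2) holds for any $\eps\le1$ less than half that distance.
\end{proof}

\begin{corollary}\label{cor:forms}
Let $F$ be a symmetric matrix of quadratic forms that is positive semidefinite on $\R^n$. If $u^\top F(\x)u$ is a sum of squares of bilinear forms, then $\hat F_{(2)}=F_{\min}=0$. Otherwise $F_{\min}-\hat F_{(r)}=\Theta(r^{-2})$, with constants depending on $F$.
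\end{corollary}
\begin{proof}
We have $F_{\min}=0$ because $F(0)=0$. In the first case $F\in\T_2$. In the second case $F$ is not of the form $P^\top P$ with $\deg P\le1$, since $P(0)$ would have to vanish. After scaling $F$, apply Lemma \ref{lem:few}, Lemma \ref{lem:key} with $h=1$, and Proposition \ref{prop:upper}.
\end{proof}

\begin{example}[Choi \cite{Choi}]\label{ex:choi}
Choi showed that
\[
\Gamma(\y)=\begin{pmatrix}y_1^2+2y_2^2&-y_1y_2&-y_1y_3\\-y_1y_2&y_2^2+2y_3^2&-y_2y_3\\-y_1y_3&-y_2y_3&y_3^2+2y_1^2\end{pmatrix}
\]
is positive semidefinite on $\R^3$, and that $u^\top\Gamma(\y)u$ is not a sum of squares of bilinear forms. By Corollary \ref{cor:forms}, the error for $\Gamma$ on $[-1,1]^3$ is of order exactly $r^{-2}$.

We have $\|\Gamma\|_1=9$, so Lemma \ref{lem:few} applies to $\Gamma/9$, viewed as a matrix in any number $n\ge3$ of variables. It also applies to $\Gamma(y_1,y_2,1)/9$ with $n=2$, because a factorization of that matrix would homogenize to a factorization of $\Gamma/9$.
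\end{example}

\subsection{Many variables}\label{sec:many}

We rely on the sum-of-squares lower bound for parity equations. For $S\subseteq[\nu]$ write $\z^S=\prod_{i\in S}z_i$.

\begin{theorem}[Grigoriev \cite{Gr}, Schoenebeck \cite{Sc}]\label{thm:xor}
There are absolute constants $\beta\in(0,1]$, $C_0$ and $\nu_0\ge5/\beta$ such that, for every $\nu\ge\nu_0$, there is a system of $m\le C_0\nu$ equations $z_iz_jz_k=b$, with $i,j,k\in[\nu]$ distinct and $b=\pm1$, that has the following properties.
\begin{enumerate}
\item[(1)] Every $\z\in\{\pm1\}^\nu$ violates at least $m/4>0$ of the equations.
\item[(2)] There is a linear functional $L$ on the real functions on $\{\pm1\}^\nu$ such that $L(1)=1$, $L(z_iz_jz_k)=b$ for every equation, and $L(p^2)\ge0$ for all polynomials $p$ of degree at most $\beta\nu$.
\end{enumerate}
\end{theorem}

By the Cauchy--Schwarz inequality, $|L(\z^S)|\le1$ for $|S|\le2\lfloor\beta\nu\rfloor$. We may set $L(\z^S)=0$ for larger $S$ without affecting (2). Each coefficient of a function $g$ in the basis $(\z^S)$ is at most $\max|g|$ in absolute value, and so
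\begin{equation}\label{eq:Lnorm}
|L(g)|\le2^\nu\max_{\z\in\{\pm1\}^\nu}|g(\z)| .
\end{equation}

The parity system is cubic and Boolean, whereas we need a quadratic matrix that is positive semidefinite at all real points. We therefore let the coordinates of the test vector carry the partial products $z_i$, $z_iz_j$ and $z_iz_jz_k$.

Let $n=\nu+1$, and call the variables $\y=(y_0,y_1,\dots,y_\nu)$. For $i\in[\nu]$ and $v,w\in\R$, define
\[
D_i(v,w):=(y_0^2+y_i^2)(v^2+w^2)-4y_0y_i\,vw .
\]
For either sign $s=\pm1$,
\begin{equation}\label{eq:D}
2D_i(v,w)=(y_0+sy_i)^2(w-sv)^2+(y_0-sy_i)^2(w+sv)^2 .
\end{equation}
To the equation $e=(i,j,k,b)$ we attach the biquadratic form
\[
\Phi_e(v_0,v_1,v_2,v_3):=2D_i(v_0,v_1)+2D_j(v_1,v_2)+2D_k(v_2,v_3)+y_0^2(v_0-bv_3)^2 .
\]
We also regard $\Phi_e$ as a $4\times4$ matrix of quadratic forms in $\y$. The three coefficient matrices of $D_i$ have norms $1$, $1$ and $2$. Hence
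\begin{equation}\label{eq:Phinorm}
\|\Phi_e\|_1\le3\cdot2\cdot4+2=26 .
\end{equation}

\begin{lemma}\label{lem:frustration}
For all $\y\in\R^{n}$ and all real numbers $v_0$ and $v_{e,1},v_{e,2},v_{e,3}$,
\[
\frac1m\sum_e\Phi_e(v_0,v_{e,1},v_{e,2},v_{e,3})\ge\frac14\,y_0^2v_0^2 .
\]
\end{lemma}
\begin{proof}
Choose signs $s_1,\dots,s_\nu$ with $s_iy_0y_i\ge0$. By \eqref{eq:D}, $2D_i(v,w)\ge y_0^2(w-s_iv)^2$. In particular, every $\Phi_e$ is nonnegative.

Suppose that these signs violate $e=(i,j,k,b)$, and put
\[
w_1=s_iv_{e,1},\qquad w_2=s_is_jv_{e,2},\qquad w_3=s_is_js_kv_{e,3}=-bv_{e,3}.
\]
Then
\[
\Phi_e\ge y_0^2\big[(v_0-w_1)^2+(w_1-w_2)^2+(w_2-w_3)^2+(w_3+v_0)^2\big]\ge y_0^2v_0^2,
\]
because the four numbers being squared add up to $2v_0$. By property (1), this happens for at least $m/4$ equations.
\end{proof}

Put $t=\lfloor\beta\nu/5\rfloor$. Since $\beta\nu\ge5$, we have
\begin{equation}\label{eq:t}
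t\ge1,\qquad t\ge\beta\nu/10,\qquad2t+3\le\beta\nu .
\end{equation}
We define two symmetric matrices of quadratic forms in $\y$. The rows and columns of $G_1$ are indexed by the sets $S\subseteq[\nu]$ with $|S|\le t+3$. With $\triangle$ denoting symmetric difference,
\[
u^\top G_1u:=\sum_{|S|\le t}\bigg[\frac1m\sum_{e=(i,j,k,b)}\Phi_e\big(u_S,u_{S\triangle\{i\}},u_{S\triangle\{i,j\}},u_{S\triangle\{i,j,k\}}\big)-\frac14y_0^2u_S^2\bigg].
\]
The matrix $G_2$ has size $3m+1$, and
\[
u^\top G_2u:=\frac1m\sum_e\Phi_e\big(u_0,\sqrt m\,u_{e,1},\sqrt m\,u_{e,2},\sqrt m\,u_{e,3}\big)-\frac14y_0^2u_0^2 .
\]
The factors $\sqrt m$ are harmless for the sup-norm, but they inflate the $1$-norm. Summing over the sets $S$ makes them unnecessary in $G_1$.

\begin{proposition}\label{prop:many}
There is an absolute constant $\eps_0>0$ such that, for every $\nu\ge\nu_0$, both $G_1/105$ and $G_2/105$ are $(t,\eps_0)$-hard. Moreover, $\|G_1/105\|_1\le1$.
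\end{proposition}
\begin{proof}
\emph{Condition (H1).} Both matrices are positive semidefinite on $\R^n$ by Lemma \ref{lem:frustration}. For fixed $e$, let $W_e$ be the linear map that sends $u$ to the list of all the quadruples that occur as arguments of $\Phi_e$ in $u^\top G_1u$. The map $S\mapsto S\triangle A$ is injective for each fixed $A$, so $\|W_e\|^2\le4$. The contribution of $e$ to $G_1$ is $\frac1mW_e^\top(I\otimes\Phi_e)W_e$. By \eqref{eq:Phinorm},
\[
\|G_1\|_1\le4\cdot26+\tfrac14\le105,
\]
and \eqref{eq:growth} gives (H1) for $G_1/105$. For $G_2$, the bound \eqref{eq:Phinorm} gives directly
\[
u^\top G_2u\le26\|\y\|_\infty^2\cdot\frac1m\sum_e\Big(u_0^2+m\sum_{l=1}^3u_{e,l}^2\Big)=26\|\y\|_\infty^2\,u^\top u .
\]

\emph{Test vectors.} Let $N_l$ be the number of subsets of $[\nu]$ with at most $l$ elements. For $\z\in\{\pm1\}^\nu$ we define a unit vector $\chi(\z)$ and a number $\vartheta$. For $G=G_1$, let
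\[
\chi_S=\frac{\z^S}{\sqrt{N_{t+3}}},\qquad\vartheta=\frac{N_t}{N_{t+3}} .
\]
For $G=G_2$, let
\[
\chi_0=\frac12,\qquad(\chi_{e,1},\chi_{e,2},\chi_{e,3})=\frac{(z_i,\;z_iz_j,\;z_iz_jz_k)}{2\sqrt m},\qquad\vartheta=\frac14 .
\]
Since $\binom\nu{l+1}=\frac{\nu-l}{l+1}\binom\nu l$, we have $N_{l+1}\le\frac{\nu+1}{l+1}N_l$ for $l<\nu$. Also $(t+1)/(\nu+1)\ge\beta/10$. Thus $\vartheta\ge\vartheta_0:=(\beta/10)^3$ in both cases.

At $\y=(1,\z)$, identity \eqref{eq:D} with $s=z_i$ shows that $D_i(v,z_iv)=0$. Only the last term of each $\Phi_e$ survives at $u=\chi(\z)$, and in both cases
\[
\chi(\z)^\top G(1,\z)\chi(\z)=\vartheta\bigg[\frac1m\sum_{e=(i,j,k,b)}(2-2b\,z_iz_jz_k)-\frac14\bigg].
\]
By property (2), the value of $L$ on this function is $-\vartheta/4$.

\emph{Condition (H2).} Let $\eps_0=2^{-10/\beta}\vartheta_0/1000$. Given $P$ of degree at most $t$, put $H=G/105+\eps_0I-P^\top P$. The entries of $P(1,\z)\chi(\z)$ have degree at most $2t+3\le\beta\nu$, so $L$ is nonnegative on the sum of their squares. It follows that
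\[
L\big(\chi(\z)^\top H(1,\z)\chi(\z)\big)\le-\frac{\vartheta_0}{420}+\eps_0<-\frac{\vartheta_0}{1000}.
\]
By \eqref{eq:Lnorm} and \eqref{eq:t},
\[
\max_{\z\in\{\pm1\}^\nu}\|H(1,\z)\|>2^{-\nu}\frac{\vartheta_0}{1000}\ge2^{-10t/\beta}\frac{\vartheta_0}{1000}\ge\eps_0^t .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
If $n\ge\nu_0+1$, take $G=G_1/105$ for (i) and $G=G_2/105$ for (ii). Their sizes are at most $2^{n-1}$ and $3C_0n+1$. By Proposition \ref{prop:many} they are $(t,\eps_0)$-hard, with $t\ge\beta n/20$.

For each of the finitely many remaining $n\ge2$, take the $3\times3$ matrix of Example \ref{ex:choi}. It has $\|G\|_1\le1$ and is $(1,\eps)$-hard for some $\eps>0$.

In all cases $\eps$ and $t/n$ are bounded below by absolute positive constants, and for $n\ge3$ the entries of $G$ are quadratic forms. Apply Lemma \ref{lem:key} with $h=\lfloor d/2\rfloor\ge d/3$.
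\end{proof}

\section{A Putinar-type theorem in the sup-norm}\label{sec:putinar}

We now show that the order in Theorem \ref{thm:lower} is attained with the smaller cone and the smaller norm.

\begin{theorem}\label{thm:putinar}
For $n,d,N\ge1$, $F\in\Sym^N[\x]_d$ and $r\ge8nd$,
\[
F-\Big(F_{\min}-\frac{900\,n^2d^2}{r^2}(F_{\max}-F_{\min})\Big)I\in\Q_r .
\]
In particular, if $F_{\min}>0$, then $F\in\Q_r$ for all $r\ge30\,nd\sqrt{F_{\max}/F_{\min}}$.
\end{theorem}

The proof rests on a sup-norm version of \eqref{eq:link}, with a constant that is exponential in $n$ but independent of the degree. To obtain it, we allow the Chebyshev coefficients to be polynomials themselves.

\begin{lemma}\label{lem:decomp}
Let $h\in\N$, $D=4nh$, and $H\in\Sym^N[\x]_D$ with $\|H\|_\infty\le1$. Then $H$ is a finite sum of terms $T_\alpha B$, with $|\alpha|\le D$ and $B\in\Sym^N[\x]_{D/2}$, in which the norms $\|B\|_\infty$ add up to at most $157^n$.
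\end{lemma}
\begin{proof}
We first treat one variable. Write $s_+=\max\{s,0\}$ and $\tau_j(k)=(1-|k-jh|/h)_+$, so that $\sum_{j\ge0}\tau_j(k)=1$ for $k\ge0$. Define linear operators on univariate polynomials by
\[
M_{j,l}\,T_k=\tau_j(k)\,T_{|k-lh|}.
\]
Then $\sum_{j\ge0}M_{j,0}$ is the identity. Let $\Psi(\phi)=\sum_{k\in\mathbb Z}\tau_0(k)e^{\mathrm ik\phi}$ be the Fej\'er kernel, which is nonnegative and has mean one. The operator $M_{0,0}$ is convolution with $\Psi$. For $j\ge1$ and $k\ge0$ we have $\tau_j(-k)=0$, and hence
\[
\frac1\pi\int_{-\pi}^\pi\cos\big(k(\theta-\phi)\big)\,e^{\mathrm ijh\phi}\,\Psi(\phi)\,d\phi=\tau_j(k)e^{\mathrm ik\theta}.
\]
Multiplying by $e^{-\mathrm ilh\theta}$ and taking real parts gives
\[
(M_{j,l}\,p)(\cos\theta)=\frac1\pi\int_{-\pi}^\pi p\big(\cos(\theta-\phi)\big)\cos(jh\phi-lh\theta)\,\Psi(\phi)\,d\phi .
\]
Thus, acting entrywise in one variable of a polynomial matrix, $M_{0,0}$ has norm at most $1$ for $\|\cdot\|_\infty$, and $M_{j,l}$ has norm at most $2$ for $j\ge1$.

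For $j\ge1$, identity \eqref{eq:division} says that
\[
M_{j,0}\,p=U_{j-1}(T_h)\,M_{j,j-1}\,p-U_{j-2}(T_h)\,M_{j,j}\,p .
\]
Expand the two multipliers by \eqref{eq:U}, which produces $2j-1$ terms. It follows that, for every $j\ge0$, the operator $M_{j,0}$ is a sum of operators $p\mapsto T_a\cdot Mp$. Here $a\le(j-1)_+h$, each $M$ has its values in degree less than $2h$, and the norms of the operators $M$ add up to at most $w_j$, where $w_0=1$ and $w_j=4j-2$ for $j\ge1$.

In $n$ variables, $H$ is the sum of $(M_{j_1,0}\otimes\dots\otimes M_{j_n,0})H$ over $(j_1,\dots,j_n)\in\N_0^n$. Since $\deg H\le4nh$, such a term vanishes unless $\sum_i(j_i-1)_+\le4n$. Expanding the remaining terms in each variable gives terms $T_\alpha B$ with $|\alpha|\le4nh$ and with $B$ symmetric of degree at most $2nh$. The norms $\|B\|_\infty$ add up to at most
\[
\sum_{\sum_i(j_i-1)_+\le4n}\ \prod_{i=1}^nw_{j_i}\le\Big(\frac32\Big)^{4n}\bigg(\sum_{j\ge0}w_j\Big(\frac23\Big)^{(j-1)_+}\bigg)^n=\Big(\frac{81}{16}\cdot31\Big)^n\le157^n .\qedhere
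\]
\end{proof}

\begin{lemma}\label{lem:sup}
Under the assumptions of Lemma \ref{lem:decomp}, $\cosh(11n)\,I-H\in\Q_{2D}$.
\end{lemma}
\begin{proof}
For $b>0$ and a symmetric polynomial matrix $B$,
\begin{equation}\label{eq:boot}
2b\,(bI-T_\alpha B)=(bT_\alpha I-B)^2+b^2(1-T_\alpha^2)I+(b^2I-B^2).
\end{equation}
If $|\alpha|\le D$ and $\deg B\le D/2$, then the first two terms on the right lie in $\Q_{2D}$, by \eqref{eq:pell}.

Fix $n$, $N$ and $D$. Let $\gamma$ be the infimum of the numbers $\lambda$ such that $\lambda I-H\in\Q_{2D}$ for all $H\in\Sym^N[\x]_D$ with $\|H\|_\infty\le1$. Taking $B$ constant and $b=\|B\|$ in \eqref{eq:boot} shows that $\|H\|_{1,T}I-H\in\Q_{2D}$. Since all norms on $\Sym^N[\x]_D$ are equivalent, $\gamma$ is finite. Clearly $\gamma\ge1$.

Now let $b>\sqrt\gamma$. If $\deg B\le D/2$ and $\|B\|_\infty\le1$, then the last term of \eqref{eq:boot} lies in $\Q_{2D}$ by the definition of $\gamma$. Hence $bI-T_\alpha B\in\Q_{2D}$ for $|\alpha|\le D$. By Lemma \ref{lem:decomp}, $157^nb\,I-H\in\Q_{2D}$ for every $H$ as above. Therefore $\gamma\le157^n\sqrt\gamma$, which means that
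\[
\gamma\le157^{2n}<\tfrac12e^{11n}<\cosh(11n).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:putinar}}

\begin{proof}
We may assume that $F_{\max}>F_{\min}$. Put
\[
H=I-\frac{2(F-F_{\min}I)}{F_{\max}-F_{\min}},\qquad k=\Big\lfloor\frac r{8nd}\Big\rfloor,\qquad\ell=4nk,\qquad s_0=\cosh\frac{11}{4k}.
\]
Then $\|H\|_\infty\le1$, so $T_\ell(H)$ is symmetric, has sup-norm at most one, and has degree at most $4nkd$. Also $T_\ell(s_0)=\cosh(11n)$. Lemma \ref{lem:sup} with $h=kd$ gives
\begin{equation}\label{eq:crude}
T_\ell(s_0)I-T_\ell(H)\in\Q_r .
\end{equation}

We claim that $q(s):=T_\ell(s)-T_\ell(s_0)-T_\ell'(s_0)(s-s_0)$ is nonnegative on $\R$. Let $s_1=\cos(\pi/\ell)$ be the largest zero of $T_\ell'$. On $[s_1,\infty)$ the polynomial $T_\ell$ is convex, so it lies above its tangent at $s_0$. In particular, this tangent is at most $T_\ell(s_1)=-1$ at $s_1$. The tangent is increasing, so it stays below $-1$ to the left of $s_1$. Since $\ell$ is even, $T_\ell\ge-1$ on $\R$, and the claim follows.

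Thus $q$ is a sum of squares of univariate polynomials, and $q(H)\in\Q_{\ell d}\subseteq\Q_r$. Adding $q(H)$ to \eqref{eq:crude} gives $T_\ell'(s_0)(s_0I-H)\in\Q_r$. Equivalently,
\[
F-F_{\min}I+\frac{s_0-1}2(F_{\max}-F_{\min})I\in\Q_r .
\]
Finally, $k\ge1$ and $k\ge r/(16nd)$, so
\[
\frac{s_0-1}2=\sinh^2\frac{11}{8k}\le\frac{\sinh^2(11/8)}{k^2}\le\frac{3.5}{k^2}\le\frac{900\,n^2d^2}{r^2}.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Let $n,d\ge2$ and $r\ge8nd$. For the matrix $F$ of Theorem \ref{thm:lower}(i), our results combine into the chain
\begin{align*}
c\,\frac{n^2d^2}{r^2}&\le F_{\min}-\hat F_{(r)}&&\text{(Theorem \ref{thm:lower})}\\
&\le F_{\min}-\check F_{(r)}&&(\Q_r\subseteq\T_r)\\
&\le\frac{900\,n^2d^2}{r^2}(F_{\max}-F_{\min})&&\text{(Theorem \ref{thm:putinar})}\\
&\le\frac{1800\,n^2d^2}{r^2}\|F\|_{1,T}\le\frac{1800\,n^2d^2}{r^2}.
\end{align*}
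In this range, and over matrices of all sizes, the worst-case error therefore has the same order for both cones and both norms. Any argument that improves the order of Theorem \ref{thm:dKV}, in $n$, $d$ or $r$, must contain a step that fails for matrix coefficients of some size. This applies in particular to every proof of Theorem \ref{thm:four}.

Three questions remain open.
\begin{enumerate}
\item What is the worst-case rate for real $2\times2$ matrices? By a theorem of Calder\'on \cite{Cal}, no matrix of that size satisfies the assumptions of Lemma \ref{lem:few}.
\item How large must $N$ be for the factor $n^2$ to appear? We do not know whether polynomial size suffices in Theorem \ref{thm:lower}(i), or sublinear size in Theorem \ref{thm:lower}(ii).
\item What is the best constant in \eqref{eq:main}? Our value of $c$ is very small. It would be interesting to know whether the optimized kernels of \cite[\S7]{dKV} give the correct constant as $n\to\infty$.
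\end{enumerate}

\end{document}
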